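# A Short Proof of Identifiability and Consistency for Unsupervised Spectral Learning of FSTs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite-State Transducers (FST) define distributions over pairs of sequences by summing over hidden alignments. Bailly, Carreras and Quattoni [1] showed that such a distribution can be recovered from unaligned pairs by minimizing the rank of a constrained Hankel matrix. We give a short proof of their identifiability, rank identification and consistency results. It rests on the fact that every solution of one linear system is a correct model. Consistency then follows by correcting a residual, with no perturbation theory for singular vectors or pseudo-inverses, and the error bound improves from $O(d^2\eta/\sigma^3)$ to $3\eta/\sigma^2$. We also show that the radius of the norm constraint in [1] must be enlarged for some transducers with signed weights, and the same proof covers that case.

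## 1 Introduction

This paper is about the guarantees for learning a transducer from input-output pairs. An FST generates a pair one bi-symbol at a time, and the same pair can usually be generated in many ways, called alignments. An unsupervised learner sees neither the states nor the alignments.

Spectral methods recover a finite-state model from a Hankel matrix, following the realization theory of [5, 7]. They have been applied to HMMs [8], to FST with observed alignments [3], and to Hankel matrices with missing entries [2]. When alignments are hidden, only certain sums of entries are observed. Bailly et al. [1] proposed to search for a Hankel matrix of least rank that matches these sums. Their main result has three parts (Propositions 4–6 of [1]): exact statistics identify the distribution, large samples identify its rank, and the learned parameters approach those of a correct model. We know of no other proof of this result.

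The proof in [1] goes through thirteen lemmas. Its heaviest part compares the spectral model of a noisy matrix with the spectral model of an exact one, by perturbing the three factors of a singular value decomposition. This is delicate, because singular vectors are discontinuous where singular values coincide. One could use Wedin's bound for pseudo-inverses [11] instead, but the comparison can be avoided altogether. The theorem only asks for *some* correct model near the learned one, and an exact matrix provides a whole affine space of correct models. We project the learned model onto that space.

Our contribution is the resulting proof, which is contained in Sections 6.1–6.3. A single one-sided induction replaces Lemmas 1–3 of [1], a single projection replaces the singular value decomposition analysis, and the two statistical results come from one argument. We keep four ideas from [1] and prove what we need of each: a finite test set from Hilbert's basis theorem, a pigeonhole argument on ranks, compactness, and concentration by McDiarmid's inequality. The induction is classical (see [9, Section 4]). Describing the operators by a linear system is also known: Balle et al. [4] do so for observed Hankel matrices.

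One point of the statement needs correction. The proof in [1] takes for granted that the Hankel matrix of a minimal target satisfies the constraint $\|H\|_2\le 1$. Under that premise we prove the result as stated. Without it the result is false (Example 1), and we prove it for every target with $1$ replaced by a large enough constant.

Section 2 fixes notation and Section 3 introduces the linear system. Section 4 states the main results and discusses the norm constraint, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Finite-State Transducers

Let $\Sigma_+$ and $\Sigma_-$ be finite input and output alphabets, and let $*$ be the empty symbol. The set of bi-symbols is
$$\Sigma=\big((\Sigma_+\cup\{*\})\times(\Sigma_-\cup\{*\})\big)\setminus\{(*,*)\}.$$
We write $\varepsilon$ for the empty word and $W_n$ for the set of words over $\Sigma$ of length at most $n$. A word is an *alignment* of $(s,t)$ if erasing $*$ from its two components leaves $s$ and $t$. The set of these alignments is denoted $[s,t]$, and it is contained in $W_{|s|+|t|}$.

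**Definition 1.** *An FST $A$ with $d$ states consists of vectors $\alpha_1,\alpha_\infty\in\mathbb R^d$ and matrices $M_a\in\mathbb R^{d\times d}$ for $a\in\Sigma$. With $M_{a_1\cdots a_k}=M_{a_1}\cdots M_{a_k}$, its values are*
$$r_A(w)=\alpha_1^\top M_w\alpha_\infty,\qquad r_A(s,t)=\sum_{w\in[s,t]}r_A(w).$$

The FST *computes* $p$ if $r_A(s,t)=p(s,t)$ for all pairs. The *rank* of $p$ is the least number of states of an FST computing it. We say that $A$ *reduces to $k$ states* if some $k$-state FST has the same values on all of $\Sigma^*$. For two FST on the same states, $|A,A'|_\infty$ is the largest absolute difference between corresponding parameters.

### 2.2 Hankel Matrices

We write $X^+$ for the pseudo-inverse, $\|X\|_2$ and $\|X\|_F$ for the spectral and Frobenius norms, and $e_v$ for coordinate vectors. The singular value $\sigma_k(X)$ is the spectral distance from $X$ to the matrices of rank less than $k$.

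**Definition 2.** *A Hankel matrix of order $k$ is a matrix $H$ indexed by $W_k\times W_k$ whose entry $H(u,v)$ depends only on $uv$.*

A $d$-state FST $T$ has a Hankel matrix of each order, with entries $r_T(uv)=(\alpha_1^\top M_u)(M_v\alpha_\infty)$. Its rank is at most $d$.

Let $H$ have order $n+1$. In the notation of [1], this means taking prefixes and suffixes $U=V=W_n$. For $u,v\in W_n$, put
$$H_\varepsilon(u,v)=H(u,v),\qquad H_a(u,v)=H(ua,v)=H(u,av),$$
and let $H_1^\top=e_\varepsilon^\top H_\varepsilon$ and $H_\infty=H_\varepsilon e_\varepsilon$. Let $\bar H$ be the matrix obtained by stacking $H_1^\top$ and all the $H_a$. Up to the order of its rows, $\bar H$ is the $W_{n+1}\times W_n$ block of $H$. Borrowing a term from [6], we call $H$ *flat* if $\operatorname{rank}H_\varepsilon=\operatorname{rank}H$.

## 3 Inducing FST from a Linear System

We write an FST with state set $W_n$ as $(Z,\alpha_\infty)$, where $Z$ stacks $\alpha_1^\top$ and all the $M_a$. The spectral model of [1] has $\alpha_1^\top=H_1^\top H_\varepsilon^+$, $M_a=H_aH_\varepsilon^+$ and $\alpha_\infty=H_\infty$. In this notation it is
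$$A(H)=(\bar HH_\varepsilon^+,\,H_\infty).$$

**Proposition 1.** *Let $H$ be a flat Hankel matrix of order $n+1$ and rank $\rho$. Then $\bar HH_\varepsilon^+$ is a solution of*
$$ZH_\varepsilon=\bar H. \tag{1}$$
*For every solution $Z$, the FST $(Z,H_\infty)$ reduces to $\rho$ states and gives each $w\in W_n$ the value $H(w,\varepsilon)$.*

*Proof.* See Section 6.1. □

## 4 FST Learning as Rank Minimization

Let $p$ be a probability distribution over pairs, computed by a $d$-state FST $T$. For a Hankel matrix $H$ of order $k$, define
$$OH=\Big(\sum_{w\in[s,t]}H(w,\varepsilon)\Big)_{|s|+|t|\le k},\qquad z=\big(p(s,t)\big)_{|s|+|t|\le k}.$$
The learning problem of order $k$ ranges over the Hankel matrices of that order:
$$\text{minimize }\operatorname{rank}H\quad\text{subject to}\quad\|OH-z\|_2\le\mu,\quad\|H\|_2\le R. \tag{2}$$
In [1] the radius is $R=1$. Let $\mathcal H_0$ be the set of solutions for $\mu=0$. Let $\mathcal H^S_\mu$ be the set of solutions when $z$ is replaced by the vector $z_S$ of frequencies in an i.i.d. sample $S$ from $p$.

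Call $T$ *contractive* if all its Hankel matrices have spectral norm at most $1$. Every $T$ that gives nonnegative values to aligned sequences is contractive. Indeed, $r_T$ is then a distribution on $\Sigma^*$, so all row and column sums are at most $1$, and $\|H\|_2^2\le\|H\|_1\|H\|_\infty\le1$.

**Proposition 2** (identifiability). *There is a constant $R_T\ge1$, equal to $1$ if $T$ is contractive, with the following property. For every $R\ge R_T$ there are integers $n$ and $\rho$, with $\operatorname{rank}p\le\rho\le d$, such that at order $n+1$ the set $\mathcal H_0$ is nonempty, every $G\in\mathcal H_0$ is flat of rank $\rho$, and $A(G)$ computes $p$. Moreover, $(Z,G_\infty)$ computes $p$ whenever $ZG_\varepsilon=\bar G$.*

*Proof.* See Section 6.2. □

When $p$ has rank $d$, as in [1], this gives $\rho=d$.

### 4.1 Theoretical Properties

Fix $R$, $n$ and $\rho$ as in Proposition 2, and work at order $n+1$. For $\delta\in(0,1)$ and a sample $S$, set
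$$\mu=\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt{|S|}}.$$

**Proposition 3** (rank identification). *There is $\mu_*>0$ such that, for every $\delta$ and every sample size*
$$|S|>\left(\frac{2+\sqrt{8\log(1/\delta)}}{\mu_*}\right)^2,$$
*the following holds with probability at least $1-\delta$. The set $\mathcal H^S_\mu$ is nonempty, and each $H$ in it satisfies $\operatorname{rank}H_\varepsilon=\operatorname{rank}H=\rho$. In particular, $A(H)$ reduces to $\rho$ states.*

**Proposition 4** (consistency). *The number $\sigma=\min_{G\in\mathcal H_0}\sigma_\rho(G_\varepsilon)$ is positive. For every $\eta>0$ there is $\mu_\eta>0$ such that, for every $\delta$ and every sample size*
$$|S|>\left(\frac{1+\sqrt{2\log(1/\delta)}}{\mu_\eta}\right)^2,$$
*the following holds with probability at least $1-\delta$. Each $H\in\mathcal H^S_\mu$ is within Frobenius distance $\eta$ of $\mathcal H_0$, and there is an FST $A$ that computes $p$, reduces to $\rho$ states, and satisfies*
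$$|A,A(H)|_\infty\le\frac{3R^2\eta}{\sigma^2}.$$

*Proof.* Both propositions are proved in Section 6.3. □

Here $\eta$ and $\sigma$ are the quantities called $\epsilon$ and $\sigma_p$ in [1]. For $R=1$ we have $\sigma\le1$, so our bound implies the bound $O(d^2\eta/\sigma^3)$ given there.

### 4.2 The Norm Constraint

A minimal FST may give large values of opposite signs to the alignments of one pair. The next example shows that the radius $1$ can then be too small, however the prefixes and suffixes are chosen.

**Example 1.** *Take $\Sigma_+=\{x\}$ and $\Sigma_-=\{y\}$, and define $p$ by*
$$\sum_{i,j}p(x^i,y^j)\,x^iy^j=\frac5{11}\cdot\frac{1+xy/10}{D},\qquad D=1-\frac{x^2}4-\frac{x^2y^2}4.$$
*This is a distribution of rank $2$. Whatever the sets $U,V$ containing $\varepsilon$, if $\|H\|_2\le1$ and $\operatorname{rank}H\le2$, then $A(H)$ does not compute $p$.*

Section 6.4 verifies these claims. Now suppose that rank identification held for this $p$ with $R=1$. There would be solutions of rank $2$ with $\|OH-z\|_2\to0$, and a limit point would be feasible for the exact problem. All exact solutions would then have rank at most $2$, so none would yield $p$. Thus Propositions 4 and 5 of [1] cannot both hold for arbitrary signed targets. We make no claim about radius $1$ when $R_T>1$.

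## 5 Conclusion

The guarantees of [1] follow from elementary linear algebra, Hilbert's basis theorem, compactness and McDiarmid's inequality. Working with all solutions of (1) removes the spectral perturbation analysis and sharpens the error bound. As in [1], the thresholds $\mu_*$ and $\mu_\eta$ are not explicit, and the results concern rank minimization and not its convex relaxation.

## 6 Appendix

Sections 6.1–6.3 form the complete proof of Propositions 1–4. They do not use Sections 6.4 and 6.5.

### 6.1 Proof of Proposition 1

By flatness, adding rows or columns of $H$ to the block $H_\varepsilon$ does not increase its rank. So the rows of $\bar H$ lie in the row space of $H_\varepsilon$, which gives $\bar HH_\varepsilon^+H_\varepsilon=\bar H$. Likewise, the columns of each $H_a$ lie in the column space $E$ of $H_\varepsilon$.

Let $Z$ solve (1), so that $\alpha_1^\top H_\varepsilon=H_1^\top$ and $M_aH_\varepsilon=H_a$. Then $E$ is invariant under every $M_a$ and contains $H_\infty$. Restricting the FST to $E$ reduces it to $\rho$ states.

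If $av\in W_n$, then $M_aH_\varepsilon e_v=H_ae_v=H_\varepsilon e_{av}$. By induction, $M_wH_\infty=H_\varepsilon e_w$ for all $w\in W_n$. Multiplying by $\alpha_1^\top$ gives the value $H(\varepsilon,w)=H(w,\varepsilon)$. □

### 6.2 Proof of Proposition 2

**Lemma 1.** *There is $m$ such that any FST with at most $d$ states that agrees with $p$ on all pairs with $|s|+|t|\le m$ computes $p$.*

*Proof.* Padding with zeros, we may assume exactly $d$ states. The differences $r_A(s,t)-p(s,t)$ are polynomials in the finitely many parameters of $A$. Hilbert's basis theorem says that every ideal of $\mathbb R[X_1,\dots,X_k]$ is finitely generated. So finitely many of these differences generate the ideal generated by all of them. Let $m$ be the largest $|s|+|t|$ among those. □

Let $R_T$ be the maximum of $1$ and the norm of the Hankel matrix of $T$ of order $m+d+1$, and let $R\ge R_T$. For $k\le m+d+1$, let $\rho_k$ be the optimal value of (2) at order $k$ with $\mu=0$. The Hankel matrix of $T$ is feasible, so $\rho_k\le d$. If $G$ is feasible at order $k+1$, then $G_\varepsilon$ is feasible at order $k$. Hence
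$$0\le\rho_m\le\rho_{m+1}\le\dots\le\rho_{m+d+1}\le d,$$
and there is $n\ge m$ with $\rho_n=\rho_{n+1}$. Call this value $\rho$.

Every solution $G$ at order $n+1$ is flat, because
$$\rho_n\le\operatorname{rank}G_\varepsilon\le\operatorname{rank}G=\rho_{n+1}.$$
Let $ZG_\varepsilon=\bar G$. By Proposition 1, the FST $(Z,G_\infty)$ reduces to $\rho\le d$ states, and for $|s|+|t|\le n$ it gives $(s,t)$ the value $\sum_{w\in[s,t]}G(w,\varepsilon)=p(s,t)$. By Lemma 1 it computes $p$. This applies in particular to $A(G)$, and it shows that $\rho\ge\operatorname{rank}p\ge1$. □

### 6.3 Proof of Propositions 3 and 4

**The constants.** Let $C$ be the compact set of Hankel matrices of order $n+1$ with rank at most $\rho$ and spectral norm at most $R$. Then $\mathcal H_0=\{G\in C:OG=z\}$ is compact. The continuous function $\sigma_\rho(G_\varepsilon)$ is positive on it, so $0<\sigma\le R$.

It suffices to treat $\eta\le\sigma/2$. The matrices of $C$ at Frobenius distance at least $\eta$ from $\mathcal H_0$ form a compact set on which $OH\ne z$. Choose $\mu_\eta>0$ such that $\|OH-z\|_2\ge2\mu_\eta$ on that set, and put $\mu_*=2\mu_{\sigma/2}$. The hypothesis of Proposition 4 reads $\mu<\mu_\eta$, and that of Proposition 3 is the case $\eta=\sigma/2$.

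**The sample.** McDiarmid's inequality [10] states that if a function $\phi$ of $N$ independent variables changes by at most $c$ when one variable changes, then $\mathbb P(\phi>\mathbb E\phi+\tau)\le e^{-2\tau^2/(Nc^2)}$. Apply it to $\phi=\|z_S-z\|_2$, with $N=|S|$ and $c=\sqrt2/N$. Since $\mathbb E\phi^2\le\sum_{s,t}p(s,t)/N\le1/N$, taking $\tau=\sqrt{2\log(1/\delta)/N}$ gives $\|z_S-z\|_2\le\mu$ with probability at least $1-\delta$. Assume this event from now on.

**The rank.** The matrices in $\mathcal H_0$ are feasible for the sampled problem. So $\mathcal H^S_\mu$ is nonempty and contained in $C$. Let $H\in\mathcal H^S_\mu$. Since $\|OH-z\|_2\le2\mu<2\mu_\eta$, there is $G\in\mathcal H_0$ with $\|H-G\|_F<\eta$. Therefore
$$\sigma_\rho(H_\varepsilon)\ge\sigma-\eta\ge\sigma/2,$$
and $\rho\le\operatorname{rank}H_\varepsilon\le\operatorname{rank}H\le\rho$. With Proposition 1, this proves Proposition 3.

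**The parameters.** Let $Z=\bar HH_\varepsilon^+$, so that $A(H)=(Z,H_\infty)$. Then $\|Z\|_2\le2R/\sigma$, and $ZH_\varepsilon=\bar H$ because $H$ is flat. Correct $Z$ by its residual in the system of $G$:
$$Z'=Z+(\bar G-ZG_\varepsilon)G_\varepsilon^+.$$
Since $\bar GG_\varepsilon^+G_\varepsilon=\bar G$ and $G_\varepsilon G_\varepsilon^+G_\varepsilon=G_\varepsilon$, we have $Z'G_\varepsilon=\bar G$. By Propositions 1 and 2, the FST $A=(Z',G_\infty)$ reduces to $\rho$ states and computes $p$. The residual is small, because
$$\bar G-ZG_\varepsilon=(\bar G-\bar H)-Z(G_\varepsilon-H_\varepsilon).$$
Hence
$$\|Z'-Z\|_2\le\Big(1+\frac{2R}\sigma\Big)\frac\eta\sigma,\qquad\|G_\infty-H_\infty\|_2\le\eta.$$
As $R\ge\max(1,\sigma)$, both bounds are at most $3R^2\eta/\sigma^2$. This proves Proposition 4. □

### 6.4 Verification of Example 1

The series has nonnegative coefficients, and their sum is $\frac5{11}\cdot\frac{11}{10}\cdot2=1$. The fraction is in lowest terms, since $1+xy/10$ is irreducible and vanishes at $(1,-10)$, where $D$ does not.

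An FST has generating function $\alpha_1^\top(I-P)^{-1}\alpha_\infty$, where $P=xM_{(x,*)}+yM_{(*,y)}+xyM_{(x,y)}$. One state is not enough, because $D$ has degree $2$ in $x$. Two states suffice:
$$\alpha_1=\tfrac5{11}e_1,\qquad\alpha_\infty=e_1,\qquad P=\begin{pmatrix}5xy/2&x\\x/4-12y/5&-xy/10\end{pmatrix}.$$

Now take any two-state FST computing $p$. Since $\alpha_1^\top\alpha_\infty=5/11$, a change of basis gives $\alpha_1=\frac5{11}e_1$ and $\alpha_\infty=e_1$. Then
$$\frac{1-P_{22}}{\det(I-P)}=\frac{1+xy/10}D.$$
The determinant is a multiple of $D$, has degree at most $2$ in each variable, and has constant term $1$. So it equals $D$, and
$$P_{12}P_{21}=(1-P_{11})(1+xy/10)-D.$$
The left side has no linear terms, so $P_{11}=\gamma xy$ for some $\gamma$. The coefficient of $x^2$ on the right is $\frac14+(\frac14-\frac\gamma{10})y^2$. On the left it is a product of two real polynomials of degree at most $1$ in $y$. This forces $\gamma\ge5/2$. So the one-letter word $a=(x,y)$ has value $\frac5{11}\gamma\ge\frac{25}{22}>1$.

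Finally, let $\|H\|_2\le1$ and $\operatorname{rank}H\le2$, for any $U$ and $V$. In $A(H)$, the vector $\alpha_1^\top$ and the rows of all transition matrices lie in the row space of $H_\varepsilon^+$. So $A(H)$ reduces to two states. Its value on $a$ is
$$e_\varepsilon^\top(H_\varepsilon H_\varepsilon^+)\,H_a\,(H_\varepsilon^+H_\varepsilon)e_\varepsilon\le\|H_a\|_2\le1,$$
because the factors in parentheses are orthogonal projections. Hence $A(H)$ does not compute $p$. □

### 6.5 Generalized Prefixes and Suffixes

The main results assert that suitable $U$ and $V$ exist, so ordinary words are enough. For completeness, we show that the argument also covers the set-valued indices of [1]: prefixes $[s,t]w$ and suffixes $w[s,t]$.

The closure conditions of [1] make each $u\in U$ other than $\{\varepsilon\}$ a disjoint union of sets $u_ia_i$ with $u_i\in U$. Likewise, each $v\in V$ other than $\{\varepsilon\}$ is a disjoint union of sets $b_jv_j$ with $v_j\in V$. The generalized Hankel constraints give $H(ua,v)=H(u,av)$ and
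$$e_u^\top H_\varepsilon=\sum_ie_{u_i}^\top H_{a_i},\qquad H_\varepsilon e_v=\sum_jH_{b_j}e_{v_j}.$$

Let $H$ be flat, and for a set $v$ put $M_v=\sum_{w\in v}M_w$. For any solution of (1), the induction of Section 6.1 becomes
$$M_vH_\infty=\sum_jM_{b_j}H_\varepsilon e_{v_j}=H_\varepsilon e_v.$$
So Proposition 1 holds, with $v$ receiving the value $H(\varepsilon,v)$. For the model $A(H)$, the identity $H_\varepsilon H_\varepsilon^+H_a=H_a$ and the same induction on prefixes give $\alpha_1^\top M_u=e_u^\top H_\varepsilon H_\varepsilon^+$. Thus $\alpha_1^\top M_uM_v\alpha_\infty=H_\varepsilon(u,v)$, which is Proposition 3 of [1].

Sections 6.2 and 6.3 then apply equally to the nested sets $U_0W_i$ and $W_iV_0$ used in [1]. One takes closed sets $U_0,V_0$ containing $[s,t]$ for the finitely many pairs selected in Lemma 1, and any $R\ge1$ that bounds the norm of the matrix of $T$ at level $i=d+1$.
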